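# Componentwise Posterior Contraction in Sparse Bayesian Additive Regression with Locally Dependent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

When many exposures act on one response, interest usually centers on the individual exposure–response curves. Contraction theorems for sparse Bayesian additive models control the sum of the curves, so their implications for one curve deteriorate with the number $s$ of active covariates. We study a multiresolution version of the multivariate Dirichlet–Laplace prior of Wei, Reich, Hoppin and Ghosal. The errors are Gaussian with unknown variance, and the components have unknown Hölder smoothness above $1/2$ and at most the spline order. We first obtain the usual minimax rate for the joint effect, with no extra logarithmic factor and for every design, provided that this rate is small. Our main result concerns random covariates that have a dependency graph of bounded degree and satisfy a population eigenvalue condition. Suppose that the prior is restricted to uniformly bounded components and that the joint rate is at most $n^{-\delta}$ for some $\delta>0$. Then the posterior error of each curve is controlled by an exponentially weighted sum of the one-variable rates near it in the graph. For independent or finite-range dependent covariates and common smoothness $\kappa$, all $p$ curves are recovered simultaneously with squared error of order $n^{-2\kappa/(2\kappa+1)}+(\log p)/n$. This order is optimal and free of $s$, and $s$ may be nearly as large as $n^{2\kappa/(2\kappa+1)}$. For independent covariates, we also prove selection consistency at a signal strength free of $s$.

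**Keywords:** Adaptation; Additive regression; Cavity method; Continuous shrinkage prior; Dependency graph; Posterior contraction.

## 1 Introduction

Studies of chemical mixtures relate a health outcome to many exposures, of which an unknown subset matters. Additive models suit this purpose because each exposure receives its own curve, and conclusions are drawn from the curves one at a time. It is therefore important to know whether the posterior distribution recovers each curve accurately when many others must be estimated alongside it.

Wei et al. (2020) expand each of $p$ main effects in $m$ B-splines and give the coefficients a multivariate form of the Dirichlet–Laplace (DL) prior of Bhattacharya et al. (2015). Their main result, Theorem 4.1, builds on Song and Liang (2023). It gives the squared contraction rate $\max\{sm\log p/n,\ m^{-2\kappa}\}$ for the joint effect, under eigenvalue, minimum signal and approximation conditions. However $m$ is chosen, this is at least of order $(s\log p/n)^{2\kappa/(2\kappa+1)}$.

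The joint effect is now well understood. Raskutti et al. (2012) and Yang and Tokdar (2015) identify the squared minimax rate
$$
s\,n^{-2\kappa/(2\kappa+1)}+s\log(ep/s)/n. \tag{1}
$$
Yang and Tokdar (2015) and Jeong and Ročková (2023) attain it adaptively, up to logarithmic factors, with Gaussian process and tree priors. Suzuki (2012) obtains optimal PAC-Bayesian bounds for sparse Gaussian process priors without a restricted eigenvalue condition. Bai et al. (2022) treat the spike-and-slab group lasso, with the basis size tied to a known smoothness. All these bounds add up the errors of the $s$ components. They leave open the possibility that the posterior puts the entire error on one curve.

Results for one curve are mostly frequentist. Horowitz et al. (2006) show for fixed $p$ that a component can be estimated as well as if the others were known. Gregory et al. (2021) extend this to sparse high-dimensional models by debiasing and resmoothing. They obtain first-order equivalence to an oracle smoother and allow forms of dependence that we exclude. However, their asymptotic conditions require $s=O(n^{\gamma})$ with $\gamma<1/2$; see (3.5) in the arXiv version. On the Bayesian side, Yang (2019) builds a prior for one chosen linear coefficient, and Sáenz and Sur (2026) study posterior marginals in generalized linear models by leave-one-out methods. We know of no earlier posterior rate for individual nonparametric components that is free of a growing $s$.

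We make two contributions. Both use the prior of Wei et al. (2020) spread over dyadic resolutions, with one further scale for each resolution. First, we prove an oracle inequality for the joint effect that needs no design or minimum signal condition. It yields (1) without knowledge of $s$ or $\kappa$, when $\kappa$ exceeds $1/2$ and is at most the spline order, and (1) is small.

Second, and mainly, we show that the posterior error is local. Suppose that the covariates have a dependency graph of bounded degree and satisfy a population eigenvalue condition, that the prior bounds each component, and that the joint rate is polynomially small. Then the influence of one component on the error bound for another decays exponentially with their distance in the graph. For finite-range dependence, the largest of the $p$ squared errors has the order of (1) *with $s=1$*. For twice differentiable components, this allows $s\le n^{4/5-\delta}$, provided that $s\log p\le n^{1-\delta}$. The procedure does not use the graph, and it involves no debiasing, sample splitting or tempering.

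## 2 Model Description and Prior Specification

### 2.1 Main-effect model

For covariates $X_{ij}\in[0,1]$, consider
$$
Y_i=\mu+\sum_{j=1}^pf_j(X_{ij})+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathrm N(0,\sigma^2),\quad i=1,\dots,n. \tag{2}
$$
Fix an integer $q\ge1$, and define $L$ by $2^L\le n/\log n<2^{L+1}$. Let $B_l(x)$ be the vector of the $m_l=2^l+q-1$ B-splines of order $q$ on $2^l$ equal subintervals of $[0,1]$. We write
$$
f_j(x)=\sum_{l=0}^LB_l(x)^T\beta_{jl}.
$$
For a fixed $\nu>0$, the components have independent priors given by
$$
\beta_{jl}\mid\lambda_j,\gamma_{jl}\overset{ind}{\sim}\mathrm N(0,\lambda_j\gamma_{jl}I_{m_l}), \tag{3}
$$
$$
\lambda_j\mid\psi_j\sim\mathrm{Exp}(\psi_j),\qquad \psi_j\sim\mathrm{Gamma}(\alpha,2),\qquad \alpha=(np)^{-(1+\nu)}, \tag{4}
$$
$$
\gamma_{jl}\overset{ind}{\sim}\mathrm{Gamma}(\alpha_l,1),\qquad \alpha_l=e^{-\nu m_l}. \tag{5}
$$
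The exponential law is indexed by its mean, and the gamma laws by shape and scale. We denote this prior by $\pi$. Independently, $\mu$ has a flat prior and $\sigma^2\sim\mathrm{InvGamma}(a_\sigma,b_\sigma)$, with fixed positive parameters.

Line (4) is the DL hierarchy of Wei et al. (2020), with $np$ in place of $p$. It determines whether a covariate matters, while (5) determines how finely its curve is resolved. Unlike those authors, we do not scale the coefficients by $\sigma$. Products of scales for nested groups appear in Xu et al. (2017). The use of block scales to remove logarithmic factors goes back to Gao and Zhou (2016).

### 2.2 Identifiability and boundedness

The expansion is redundant, and each $f_j$ is identified only up to a constant. No linear constraints are needed, because our losses involve only the regression mean and the centered curves.

For $H\in(0,\infty]$, let $\mathcal H=\{\max_j\|f_j\|_\infty\le H\}$. Let $\Pi_H$ be the posterior when the prior is restricted to $\mathcal H$. Thus $\Pi_\infty$ is the unrestricted posterior.

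### 2.3 Thresholding

Put $\tau=(np)^{-3}$, and call the block $(j,l)$ active if $\|\beta_{jl}\|_\infty>\tau$. Let $d_j=m_l$ if $l$ is the highest active level of component $j$, and let $d_j=0$ if there is none. The selected set and the size of a component are
$$
\hat\xi=\{j:d_j>0\},\qquad \mathrm{pen}_j=\{d_j+\log(np)\}\,1\{d_j>0\}.
$$
We write $\mathrm{pen}_A=\sum_{j\in A}\mathrm{pen}_j$, and omit $A$ when it contains all indices.

## 3 Posterior Computation

The additional scales preserve conditional conjugacy. Let $\mathrm{GiG}(a,b,c)$ have density proportional to $x^{a-1}\exp\{-(bx+c/x)/2\}$, and let $|\cdot|$ be the Euclidean norm. A sampler can cycle through the following updates.

(i) Propose $\beta_{jl}$ from its normal full conditional under $\Pi_\infty$. Accept it if $\|f_j\|_\infty\le H$ still holds.

(ii) Draw $\gamma_{jl}$ from $\mathrm{GiG}(\alpha_l-m_l/2,\,2,\,|\beta_{jl}|^2/\lambda_j)$.

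(iii) Draw $\lambda_j$ from $\mathrm{GiG}(1-\sum_lm_l/2,\,2/\psi_j,\,\sum_l|\beta_{jl}|^2/\gamma_{jl})$, and $\psi_j$ from $\mathrm{GiG}(\alpha-1,\,1,\,2\lambda_j)$.

(iv) Draw $\mu$ and $\sigma^2$ from their normal and inverse gamma full conditionals.

Our results concern the exact posterior. We make no claim about the mixing time of this sampler.

## 4 Asymptotic Properties

**Notation.** Stars denote true values. The vector of regression means is $\eta\in\mathbb R^n$, and $g(X_j)$ is the vector with entries $g(X_{ij})$. For random covariates, $Z=(Z_1,\dots,Z_p)$ is a generic row, and $\|g\|^2=\mathrm{Var}\,g(Z_j)$ for a function $g$ of the $j$th covariate. We write $\mathbb P$ for the joint law of the data and one posterior draw, so that $\mathbb P(\cdot)=\mathrm E^*\Pi_H(\cdot\mid X,Y)$.

Positive constants $c,C$ may change between occurrences. They depend only on $q,\nu,a_\sigma,b_\sigma,\sigma^*$ and the fixed constants in the assumptions in force. All statements hold for $n\ge n_0$, where $n_0$ depends on the same quantities.

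**Assumptions.**

- $A_1$: Model (2) holds, and $f_j^*=0$ outside a set $\xi^*$ of size $s$. For $j\in\xi^*$, the function $f_j^*$ has Hölder norm of order $\kappa_j$ at most $R_j$. Here $\underline\kappa\le\kappa_j\le q$ and $R_j\le R$, for fixed $\underline\kappa>1/2$ and $R$.

Under $A_1$, define
$$
r_j=\big\{(nR_j^2)^{1/(2\kappa_j+1)}+\log(np)\big\}1\{j\in\xi^*\},\qquad n\epsilon_n^2=\log(np)+\sum_jr_j .
$$

- $A_2$: The rows of $X$ are independent copies of $Z$ and are independent of the errors. There is a graph on $\{1,\dots,p\}$, with degrees at most a fixed $\Delta$, such that $Z_A$ and $Z_{A'}$ are independent whenever $A$ and $A'$ are disjoint and no edge joins them.
- $A_3$: For a fixed $\rho>0$, we have $\mathrm{Var}\sum_jg_j(Z_j)\ge\rho\sum_j\mathrm{Var}\,g_j(Z_j)$ for all bounded $g_1,\dots,g_p$.
- $A_4$: The bound $H$ is fixed with $R+1\le H<\infty$, and $\epsilon_n\le n^{-\delta}$ for a fixed $\delta>0$.

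Independent covariates satisfy $A_2$ and $A_3$ with $\Delta=0$ and $\rho=1$. Both conditions also hold for a Gaussian copula whose correlation matrix has at most $\Delta$ nonzero off-diagonal entries per row and smallest eigenvalue at least $\rho$. For $A_3$, this is Corollary 2 of Guo and Zhang (2022). Neighboring covariates may be strongly correlated, and no densities are required.

The first theorem concerns the joint effect. For a coefficient array $b_j=(b_{jl})_{l\le L}$, put
$$
f_{b_j}=\sum_lB_l^Tb_{jl},\qquad \mathcal C(b_j)=\log(np)+\sum_{l=0}^Lm_l\log\Big(1+\|b_{jl}\|_\infty\sqrt{n/m_l}\Big).
$$

**Theorem 4.1** *Let the design be arbitrary and fixed, and let $Y\sim\mathrm N(\eta^*,\sigma^{*2}I_n)$.*

*(a) Let $b$ be any array with entries bounded by a fixed constant and with $\max_j\|f_{b_j}\|_\infty\le H-1/2$. Suppose that $\epsilon\le c$ and*
$$
n\epsilon^2\ge\min_\mu\Big|\eta^*-\mu\mathbf 1-\sum_jf_{b_j}(X_j)\Big|^2+\log(np)+\sum_{j:b_j\ne0}\mathcal C(b_j).
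$$
*Then*
$$
\mathbb P\big(|\eta-\eta^*|^2+n(\sigma-\sigma^*)^2+\mathrm{pen}>Cn\epsilon^2\big)\le Ce^{-n\epsilon^2}. \tag{6}
$$

*(b) If $A_1$ holds, $R+1\le H\le\infty$ and $\epsilon_n\le c$, then (6) holds with $\epsilon$ a constant multiple of $\epsilon_n$.*

Take $s$ splines at a single level, each with $m$ bounded coefficients. Part (a) then gives the estimation term $s(m\log n+\log p)/n$, where Wei et al. (2020) have $sm\log p/n$. Using several levels removes the factor $\log n$ as well. Indeed, if $\kappa_j=\kappa$, $R_j=R$ and $1\le s\le n$, then $\epsilon_n^2$ has exactly the order (1), because $\log(np)\le\log(p/s)+2\log n$.

We now state the main result. Let $\mathrm{dist}$ denote distance in the graph of $A_2$, with $\theta^\infty=0$.

**Theorem 4.2** *Assume $A_1$–$A_4$. There are a constant $\theta\in(0,1)$ and an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le C/n$ such that the following holds. Put*
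$$
\bar r_j=\sum_{k\in\xi^*}\theta^{\mathrm{dist}(j,k)}r_k .
$$
*On $\mathcal G$, we have $\sum_j\|f_j-f_j^*\|^2\le C\epsilon_n^2$. Moreover, for every $j$ and every $z\ge1$,*
$$
\mathbb P\Big(\mathcal G\cap\big\{n\|f_j-f_j^*\|^2+\mathrm{pen}_j>C(\bar r_j+z)\big\}\Big)\le e^{-z}. \tag{7}
$$
*In particular,*
$$
\mathbb P\Big(\|f_j-f_j^*\|^2\le C\,\frac{\bar r_j+\log(np)}n\ \text{ for all }j\le p\Big)\ge1-\frac Cn. \tag{8}
$$

For independent covariates, $\bar r_j=r_j$. Each curve then contracts at the rate given by its own unknown smoothness, even when most of the other curves are rougher. For dependent covariates, we have the following consequence.

**Corollary 4.1** *Assume $A_1$–$A_4$ with $\kappa_j=\kappa$ for all $j\in\xi^*$. Suppose that every ball of radius $t$ in the graph has at most $a(1+t)^a$ vertices, for a fixed $a$. Then*
$$
\mathbb P\Big(\max_{j\le p}\|f_j-f_j^*\|^2>C\Big\{n^{-2\kappa/(2\kappa+1)}+\frac{\log p}n\Big\}\Big)\le\frac Cn .
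$$

This follows from (8), because $\sum_k\theta^{\mathrm{dist}(j,k)}\le C$ and $\log n\le Cn^{1/(2\kappa+1)}$. The growth condition covers independent clusters of bounded size, and finite-range dependence along a line or a lattice of fixed dimension. The rate condition in $A_4$ holds if
$$
s\le n^{2\kappa/(2\kappa+1)-\delta'}\quad\text{and}\quad s\log p\le n^{1-\delta'}\qquad\text{for some }\delta'>0 .
$$
This is the whole range in which (1) tends to zero polynomially.

The order in Corollary 4.1 cannot be improved, even for $s=1$ and independent uniform covariates. The first term is the minimax rate for one curve (Stone, 1982). The second is the usual Fano lower bound for locating one weak effect among $p$ candidates.

**Theorem 4.3** *Assume $A_1$–$A_4$, and suppose that $\|f_j^*\|^2\ge C\bar r_j/n$ for all $j\in\xi^*$, with $C$ sufficiently large. Then $\mathbb P(\hat\xi\supseteq\xi^*)\ge1-C/n$. If the covariates are also mutually independent, then $\mathbb P(\hat\xi=\xi^*)\ge1-C/n$.*

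Theorem 4.2 of Wei et al. (2020), which concerns fixed designs, requires each effect to exceed the joint rate. For independent covariates, Theorem 4.3 requires it to exceed only a multiple of its own one-variable rate.

The proofs are in the Supplementary Material. For Theorem 4.2, we compare the posterior with one in which the components in a ball of the graph are fixed at their true values. The residual of this second posterior is independent of the covariates well inside the ball. Consequently, the error inside the ball is controlled by its own complexity and by the error on its boundary. Summing over concentric balls gives the exponential weights.

## 5 Summary

A multiresolution DL prior attains the rate (1) adaptively on every design, under $A_1$ and when that rate is small. Under $A_1$–$A_4$, the posterior also controls each curve separately. With finite-range dependence and common smoothness, every curve is recovered at the one-variable minimax rate throughout the range of polynomially consistent prediction.

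The componentwise results have limitations. They require a known bound $H$ and exact independence between nonadjacent sets of covariates. An autoregressive Gaussian copula is therefore covered by Theorem 4.1 but not by Theorem 4.2. Exact selection by $\hat\xi$ is proved only for independent covariates. We have not treated interactions, and we do not claim these rates for the single-resolution prior.

## Supplementary Material

We repeatedly use the Donsker–Varadhan inequality, in the manner of PAC-Bayesian analysis (Catoni, 2007). If $Q$ and $P$ are probability measures, $Q(\mathcal F)=1$ and $\Psi$ is $Q$-integrable, then Jensen's inequality gives
$$
Q\Psi\le\mathrm{KL}(Q\|P)+\log P(e^\Psi1_{\mathcal F}). \tag{S.1}
$$
Let $M$ be the orthogonal projection of $\mathbb R^n$ onto $\mathbf 1^\perp$.

We use the following spline facts (de Boor, 2001, Chapters IX–XII). The spline spaces are nested in $l$, and $c\|b\|_\infty\le\|B_l^Tb\|_\infty\le\|b\|_\infty$. A function with Hölder norm at most $R$, of order $\kappa\le q$, is within $CR2^{-l\kappa}$ of the level-$l$ space in supremum norm.

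### S1 Auxiliary lemmas

**Lemma 1** *We have $\pi(d_j>0)\le C(np)^{-1-\nu/2}$, and $\int e^{\nu\,\mathrm{pen}_A/2}d\pi\le C$ for every $A$.*

*Proof.* Put $u=\nu/12$. A gamma variable with shape $a\le1$ and scale one has $u$th moment $a\Gamma(a+u)/\Gamma(a+1)\le Ca$. Hence $\mathrm E\lambda_j^u\le C\alpha$ and $\mathrm E\gamma_{jl}^u\le C\alpha_l$. By Markov's inequality,
$$
\pi(d_j=m_l)\le\tau^{-2u}\,\mathrm E\|\beta_{jl}\|_\infty^{2u}\le C(np)^{-1-\nu/2}m_le^{-\nu m_l}.
$$
Summing over $l$ gives the first claim, and also $\int e^{\nu\,\mathrm{pen}_j/2}d\pi\le1+C/(np)$. Multiply these bounds over $j\in A$. ∎

The next lemma constructs a random approximation that is exactly unbiased. The errors of different components then add in variance on every design. The randomization is a version of Maurey's argument (Pisier, 1981; see also Rigollet and Tsybakov, 2011).

**Lemma 2** *Let $b_j$ have entries bounded by a fixed constant. There is a law $Q_j$ for the parameters of component $j$ such that $Q_jf_j=f_{b_j}$, such that $\|f_j-f_{b_j}\|_\infty\le C/\sqrt{\log n}$ almost surely, and such that*
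$$
\mathrm{KL}(Q_j\|\pi_j)+n\sup_x\mathrm{Var}_{Q_j}f_j(x)\le\begin{cases}C\,\mathcal C(b_j),&b_j\ne0,\\ C/p,&b_j=0.\end{cases}
$$

*Proof.* Drop the index $j$. If $b=0$, condition the prior on $d=0$. This law is symmetric and has $\|f\|_\infty\le(L+1)\tau$, so Lemma 1 gives the claim.

If $b\ne0$, draw $(\psi,\lambda)$ from the prior conditioned on $\lambda\in[1,2]$. This event has probability at least $c\alpha$, so the divergence incurred is at most $C\log(np)$. Put
$$
t_l=\sqrt{m_l/n},\quad z_l=\|b_l\|_\infty/t_l,\quad w_l=\min(1,z_l),\quad v_l=t_l\{1+\max(1,z_l)\}.
$$
Given $\lambda$, draw the pairs $(\gamma_l,\beta_l)$ independently, from a mixture of two branches.

- With probability $w_l$, draw $\gamma_l$ from its prior conditioned on $[v_l^2,2v_l^2]$, and draw $\beta_l$ uniformly from $b_l/w_l+[-t_l,t_l]^{m_l}$.
- Otherwise, draw the pair from its prior given $\lambda$, conditioned on $\|\beta_l\|_\infty\le\tau$.

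Consider the first branch. Since $n^{-1/2}\le v_l\le C$, the conditioning event has probability at least $\alpha_lv_l^{2\alpha_l}e^{-2v_l^2}\log2\ge c\alpha_ln^{-\alpha_l}$. Also $\lambda\gamma_l\in[v_l^2,4v_l^2]$ and $\|\beta_l\|_\infty\le v_l$, so the normal density in (3) is at least $(Cv_l)^{-m_l}$. The divergence of this branch from the conditional prior is therefore at most
$$
Cm_l\{1+\log(1+z_l)\}+\alpha_l\log n .
$$

In the second branch, the conditioning event has probability at least
$$
\pi\{\gamma_l\le\tau^2/(4m_l)\}\,\mathrm P(\chi^2_{m_l}\le2m_l)\ge c\{\tau^2/(4m_l)\}^{\alpha_l}.
$$
Its divergence is thus at most $C+C\alpha_l\log(np)$.

Now use convexity and the chain rule for the divergence, together with $w_l\le C\log(1+z_l)$, $\sum_l\alpha_l\le C$ and $L\le C\log n$. This gives $\mathrm{KL}(Q\|\pi)\le C\,\mathcal C(b)$.

Given $\lambda$, the blocks are independent with means $b_l$. The variance of $B_l(x)^T\beta_l$ is at most $t_l^2$ if $w_l=1$, and at most $4w_lt_l^2+\tau^2$ otherwise. Hence $n\,\mathrm{Var}_Qf(x)\le4\sum_lw_lm_l+1\le C\,\mathcal C(b)$. Finally, $\|\beta_l-b_l\|_\infty\le3t_l$ almost surely, and $\sum_lt_l\le C/\sqrt{\log n}$. ∎

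**Lemma 3** *Fix the design, a set $A$ and a vector $v\in\mathbb R^n$. There is a function $N_A\ge0$ of $\varepsilon$, with $\mathrm Ee^{N_A}\le C$, that has the following property. For every parameter value and every vector $D=\sum_{j\in A}f_j(X_j)-v+a\mathbf 1$ with $a\in\mathbb R$,*
$$
|\langle\varepsilon,D\rangle|\le\tfrac14|D|^2+4\sigma^{*2}(N_A+2\,\mathrm{pen}_A)+n^{-3/2}|\varepsilon| .
$$

*Proof.* For a configuration $d=(d_j)_{j\in A}$, let $P_d$ project onto the span of $\mathbf 1$, $v$ and the evaluated spline spaces of dimensions $d_j$. Put
$$
N_A=\max_d\big\{|P_d\varepsilon|^2/(4\sigma^{*2})-2\,\mathrm{pen}_A(d)\big\}.
$$
Since $\mathrm Ee^{\chi_k^2/4}\le e^{k/2}$, we have $\mathrm Ee^{N_A}\le e\{1+(np)^{-2}\sum_le^{-m_l}\}^p\le C$.

The inactive blocks have total supremum norm at most $p(L+1)\tau\le n^{-2}$. Thus $|(I-P_d)D|\le n^{-3/2}$, where $d$ is the configuration of the parameter. It follows that $|\langle\varepsilon,D\rangle|\le|P_d\varepsilon||D|+n^{-3/2}|\varepsilon|$. Now use $|P_d\varepsilon||D|\le|D|^2/4+|P_d\varepsilon|^2$. ∎

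**Lemma 4** *Assume $A_2$. Let the variables $g_k(Z_k)$, $k\in A$, have mean zero and be bounded by a fixed constant. Put $g=\sum_{k\in A}g_k(Z_k)$ and $V=\sum_{k\in A}\mathrm Eg_k^2$.*

*(i) For all real $y$, $\log\mathrm Ee^{yg}\le Cy^2e^{C|y|}V$. Also $\mathrm Eg^2\le CV$ and $\mathrm Eg^4\le C(V+V^2)$.*

*(ii) If $A_3$ also holds, the vector $g(X)$ of sample values satisfies $\mathrm Ee^{-|Mg(X)|^2}\le e^{-cn\min(V,1)}$.*

*Proof.* As in Janson (2004), color the graph with $\Delta+1$ colors. The variables within one color class are mutually independent. For each class, (i) follows from
$$
e^x\le1+x+x^2e^{\max(x,0)}/2 \tag{S.2}
$$
and from expansion of the moments. Combine the classes by the inequalities of Hölder and Minkowski.

For (ii), let $F$ be the difference of two independent copies of $g$, divided by $\sqrt2$. Then $\mathrm EF^2\ge\rho V$ and $\mathrm EF^4\le CV\max(1,V)$. Take $y=c'/\max(1,V)$, with $c'\le1$ small. Then
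$$
\mathrm Ee^{-F^2}\le\mathrm Ee^{-yF^2}\le1-y\rho V+Cy^2V\max(1,V)\le1-c\min(V,1).
$$
By Bessel's inequality, $|Mg(X)|^2$ is at least a sum of $\lfloor n/2\rfloor$ independent copies of $F^2$. ∎

### S2 Proof of Theorem 4.1

**Part (a).** Put $u=M(\eta-\eta^*)$, which depends on the parameters only through $f=(f_j)$. Let $u_b$ be its value at $b$, and put $\zeta=|u|^2-2\langle\varepsilon,u\rangle$. Take $N$ from Lemma 3, with all indices and $v=\eta^*$. Let $\Omega$ be the event
$$
\big||M\varepsilon|^2-n\sigma^{*2}\big|\le Cn\epsilon,\quad|\bar\varepsilon|\le C\epsilon,\quad|\langle\varepsilon,u_b\rangle|\le Cn\epsilon^2,\quad N\le n\epsilon^2 .
$$
Gaussian and chi-squared tail bounds and Lemma 3 give $\mathbb P(\Omega^c)\le Ce^{-n\epsilon^2}$.

The product $Q$ of the laws in Lemma 2 is supported on $\mathcal H$. Its components are independent and unbiased, so on $\Omega$,
$$
\mathrm{KL}(Q\|\pi)\le Cn\epsilon^2,\qquad Q\zeta\le Cn\epsilon^2. \tag{S.3}
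$$

We first bound the size of the model by the prior mass argument of Ghosal et al. (2000). Integrating out $\mu$ leaves the likelihood of $MY$. Let $\Lambda(f,\sigma)$ be its ratio to the true likelihood, so that $\mathrm E^*\Lambda=1$. The set $1\le\sigma^2/\sigma^{*2}\le1+1/n$ has prior mass at least $c/n$, and on it $\log\Lambda\ge-1/2-\zeta/(2\sigma^{*2})$. By (S.1) and (S.3), the prior integral of $\Lambda$ over $\mathcal H$ is at least $e^{-Cn\epsilon^2}$ on $\Omega$. Lemma 1 now gives, for $C_1$ large,
$$
\mathbb P(\Omega,\ \mathrm{pen}>C_1n\epsilon^2)\le e^{Cn\epsilon^2}\pi(\mathrm{pen}>C_1n\epsilon^2)\le Ce^{-n\epsilon^2}.
$$

Next integrate out $\sigma$ as well. The posterior density of $f$ with respect to $\pi$ is proportional to $\omega1_{\mathcal H}$, where
$$
\omega=(1+\zeta/S_0)^{-n_1},\qquad S_0=2b_\sigma+|M\varepsilon|^2,\qquad n_1=a_\sigma+(n-1)/2 .
$$
On $\Omega$, both $S_0$ and $n_1$ have order $n$. Since $\log\omega\ge-n_1\zeta/S_0$, (S.1) and (S.3) give $\int_{\mathcal H}\omega\,d\pi\ge e^{-Cn\epsilon^2}$.

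On $\Omega_1=\Omega\cap\{\mathrm{pen}\le C_1n\epsilon^2\}$, Lemma 3 gives $\big|\zeta-|u|^2\big|\le|u|^2/2+Cn\epsilon^2$. Hence $1+\zeta/S_0\ge(1-C\epsilon^2)\{1+|u|^2/(2S_0)\}$. For small $\epsilon$, it follows that
$$
\frac{d\Pi_H}{d\pi}(f)\le\exp\{C_2n\epsilon^2-c\min(|u|^2,n)\}\qquad\text{on }\Omega_1. \tag{S.4}
$$
Thus $|u|^2\le Cn\epsilon^2$ and $|\zeta|\le Cn\epsilon^2$, outside an event of probability at most $Ce^{-n\epsilon^2}$.

Given $f$, the variable $(S_0+\zeta)/(2\sigma^2)$ has the $\mathrm{Gamma}(n_1,1)$ law. Given $(f,\sigma)$, the average of the coordinates of $\eta-\eta^*$ is $\mathrm N(\bar\varepsilon,\sigma^2/n)$. By the tail bounds for these laws, both $\sigma-\sigma^*$ and this average are at most $C\epsilon$ in absolute value, outside a further event of probability at most $Ce^{-n\epsilon^2}$. This proves (6).

**Part (b).** For $j\in\xi^*$, take level-$l$ splines $g_{jl}$ with $\|g_{jl}-f_j^*\|_\infty\le CR_j2^{-l\kappa_j}$. Let $b_{jl}$ be the coefficient vector of $g_{jl}-g_{j,l-1}$, with $g_{j,-1}=0$. For $j\notin\xi^*$, put $b_j=0$. Then $\|b_{jl}\|_\infty\le CR_j2^{-l\kappa_j}$, and
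$$
\mathcal C(b_j)\le\log(np)+C\sum_{l\ge0}2^l\log\big(1+C\sqrt nR_j2^{-l(\kappa_j+1/2)}\big)\le Cr_j\qquad(j\in\xi^*). \tag{S.5}
$$
For the last step, split the sum at $2^l=(nR_j^2)^{1/(2\kappa_j+1)}$. Below this point, the logarithm grows linearly with the distance in $l$ while $2^l$ decays geometrically. Above it, use $\log(1+x)\le x$ and $\kappa_j\ge\underline\kappa>1/2$.

The approximation errors $a_j=\|f_{b_j}-f_j^*\|_\infty$ satisfy
$$
na_j\le CR_jn^{1-\kappa_j}(\log n)^{\kappa_j}\le Cr_j\qquad(j\in\xi^*). \tag{S.6}
$$
Indeed, the middle expression divided by $(nR_j^2)^{1/(2\kappa_j+1)}$ equals
$$
C\,(R_jn^{-\kappa_j})^{(2\kappa_j-1)/(2\kappa_j+1)}(\log n)^{\kappa_j},
$$
which is bounded. The approximation term in (a) is therefore at most $n(\sum_ja_j)^2\le Cn\epsilon_n^4$. Also $\|f_{b_j}\|_\infty\le R+o(1)\le H-1/2$. Now apply (a). ∎

### S3 Proof of Theorem 4.2

We use the array $b$ and the rate $\epsilon=C\epsilon_n\ge\epsilon_n$ of part (b). Define
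$$
h_k=f_k-f_k^*-\mathrm E(f_k-f_k^*)(Z_k),\qquad h_0=\mu-\mu^*+\sum_{k=1}^p\mathrm E(f_k-f_k^*)(Z_k),
$$
where the expectations are over $Z$ alone. For fixed $f$, the parameter $h_0$ is a translate of $\mu$. In the new coordinates, the prior is thus the product of Lebesgue measure for $h_0$, the prior for $\sigma$, and $\pi$. On $\mathcal H$, we have $\|h_k\|_\infty\le4H$ for $k\ge1$.

For $A\subseteq[p]=\{1,\dots,p\}$, put
$$
D_A=\sum_{k\in A}h_k,\qquad U_A=h_0+D_{A^c},\qquad V_A=\sum_{k\in A}\|h_k\|^2,\qquad r_A=\sum_{k\in A}r_k .
$$
Inside $|\cdot|$ and $\langle\cdot,\cdot\rangle$, a function written without an argument stands for its vector of values at the rows $X_{(1)},\dots,X_{(n)}$. In particular, $\eta-\eta^*=D_A+U_A$.

Let $T=(\log n)^{1/3}$ and $t^*=\lceil(\log n)^{5/4}\rceil$. Let $\mathcal A$ consist of the empty set and all balls of radius at most $t^*$. It has at most $p^2+1$ members.

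**Step 1. Population bounds.** The proof of Theorem 4.1 applies conditionally on $X$. By (S.4), every event $\mathcal F$ determined by $(X,f)$ satisfies
$$
\mathbb P(\mathcal F\cap\Omega_1)\le e^{C_2n\epsilon^2}\sup_{f\in\mathcal H}\mathrm P_X(\mathcal F).
$$
We apply this to three events, choosing first $C'$ and then $C''$ large.

- The event $\{|MD_{[p]}|^2\le Cn\epsilon^2,\ V_{[p]}>C'\epsilon^2\}$ has $\mathrm P_X$-probability at most $e^{(C-cC')n\epsilon^2}$, by Lemma 4(ii).
- The event $\{V_{[p]}\le C'\epsilon^2,\ |\sum_iD_{[p]}(X_{(i)})|>C''n\epsilon^2\}$ has $\mathrm P_X$-probability at most $2e^{(CC'-C'')n\epsilon^2}$, by Lemma 4(i) with $y=\pm1$.
- Consider the event that $V_{[p]}\le C'\epsilon^2$ but the following bound fails:
$$
\max_{A\in\mathcal A}\sum_i\min\{D_{A^c}(X_{(i)})^2/T^2,\,1\}\le C''n\epsilon^2. \tag{S.7}
$$
Its $\mathrm P_X$-probability is at most $(p^2+1)e^{(CC'-C'')n\epsilon^2}$, by Lemma 4(i) and the inequality $e^x\le1+2x$ on $[0,1]$.

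The average of the coordinates of $\eta-\eta^*$ is $h_0+n^{-1}\sum_iD_{[p]}(X_{(i)})$, and $n\epsilon^2\ge\log(np)$. Combining the three bounds with (6), we find that with probability at least $1-C/n$, (S.7) holds and the parameter lies in the nonrandom set
$$
\Theta=\mathcal H\cap\big\{V_{[p]}+h_0^2+(\sigma-\sigma^*)^2+\mathrm{pen}/n\le C\epsilon^2\big\}.
$$
In particular, $\Theta$ has positive prior mass. This mass is finite because $h_0$ is bounded on $\Theta$.

**Step 2. No observation has a large error.** Put $\Xi(x)=\max_{A\in\mathcal A}|D_{A^c}(x)|$, and fix a parameter in $\Theta$. The set $\xi^*\cup\hat\xi$ has at most $n$ elements. The remaining components contribute at most $2n^{-2}$ to any $D_{A^c}$. At most $n(t^*+1)(\Delta+1)^{t^*}$ balls in $\mathcal A$ meet $\xi^*\cup\hat\xi$. Up to the error $2n^{-2}$, therefore, $\Xi$ is a maximum over at most $e^{Ct^*}$ sums.

Apply Lemma 4(i) to each sum with $y=\pm c\log n$. Since $V_{[p]}\le Cn^{-2\delta}$, the bound on the log moment generating function is at most one when $c$ is small. Hence
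$$
\mathrm P\{\Xi(Z)>T\}\le e^{Ct^*-cT\log n}\le\exp\{-c'(\log n)^{4/3}\}. \tag{S.8}
$$

Let $\Pi^\Theta$ be the posterior conditioned on $\Theta$. Let $\Pi^\Theta_{(i)}$ be the same posterior computed without observation $i$, so that it is independent of $X_{(i)}$. The expectation of $q_i=\Pi^\Theta_{(i)}\{\Xi(X_{(i)})>T\}$ therefore obeys the bound (S.8).

The likelihood factor of observation $i$ is
$$
\sigma^{-1}\exp\big[-\{\varepsilon_i-h_0-D_{[p]}(X_{(i)})\}^2/(2\sigma^2)\big].
$$
It is at most $C$ on $\Theta$. If $|\varepsilon_i|\le3\sigma^*\sqrt{\log n}$, it is at least $n^{-C}$ on $\Theta\cap\{\Xi(X_{(i)})\le T\}$. In that case, Bayes' formula gives $\Pi^\Theta\{\Xi(X_{(i)})>T\}\le Cn^Cq_i$ when $q_i\le1/2$, and the same bound is trivial when $q_i>1/2$. Summing over $i$ gives
$$
\mathbb P\big(\Theta,\ \max_i\Xi(X_{(i)})>T\big)\le Cn^{C+1}e^{-c'(\log n)^{4/3}}+2n^{-7/2}\le1/n .
$$

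Let $\mathcal G$ be the event that the parameter lies in $\Theta$, that $|\varepsilon|^2\le2n\sigma^{*2}$, and that
$$
\max_i|U_A(X_{(i)})|\le2T,\qquad|U_A|^2\le n^{1-\delta}\qquad\text{for all }A\in\mathcal A. \tag{S.9}
$$
By (S.7) and the bound just proved, $\mathbb P(\mathcal G^c)\le C/n$. The first assertion of the theorem holds on $\mathcal G$, by the definition of $\Theta$.

**Step 3. Removing a ball.** This step is a version of the cavity method (Mézard et al., 1987; Sáenz and Sur, 2026). Fix a nonempty $A\in\mathcal A$. Up to a constant, the likelihood is
$$
\sigma^{-n}e^{-|\varepsilon-U_A|^2/(2\sigma^2)}\cdot e^{\ell_A},\qquad \ell_A=\sigma^{-2}\big\{\langle\varepsilon-U_A,D_A\rangle-|D_A|^2/2\big\}.
$$
Let $\Pi_{-A}$ be the law of $\sigma$, $h_0$ and the components outside $A$ whose density with respect to their prior is proportional to the first factor, restricted to
$$
\sigma\ge\sigma^*/2,\qquad|\varepsilon-U_A|\le2\sigma^*\sqrt n,\qquad\|f_k\|_\infty\le H\ \ (k\notin A).
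$$
These restrictions hold on $\mathcal G$. The normalizing constant $\mathcal Z_{-A}$ is finite. If it is zero, then $\mathcal G$ has posterior probability zero, and we let $\Pi_{-A}$ be an arbitrary fixed law. The essential property is that $\Pi_{-A}$ depends only on $(X_{A^c},\varepsilon)$.

Let $\mathcal Z$ be the integral of the full likelihood over $\mathcal H$, and let $Q_A=\prod_{k\in A}Q_k$. By (S.1),
$$
\log(\mathcal Z/\mathcal Z_{-A})\ge(\Pi_{-A}\otimes Q_A)\ell_A-\mathrm{KL}(Q_A\|\pi_A).
$$
By (S.6), we have $\|Q_AD_A\|_\infty\le Cr_A/n\le1$. The mean of $\langle\varepsilon-U_A,D_A\rangle$ under $Q_A$ is therefore at most $Cr_A$ in absolute value. By Lemma 2 and (S.5), both $Q_A|D_A|^2$ and the divergence are at most $C(1+r_A)$. Hence $\mathcal Z\ge\mathcal Z_{-A}e^{-C(1+r_A)}$.

Let $\mathbb P_A$ be the joint law of the data and a draw from $\Pi_{-A}\otimes\pi_A$. We have shown that
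$$
\frac{d\mathbb P}{d\mathbb P_A}\le\exp\{\ell_A+C(1+r_A)\}\qquad\text{on }\mathcal G. \tag{S.10}
$$
Under $\mathbb P_A$, the components in $A$ are independent of the data.

**Step 4. A local inequality.** Let $\mathcal B$ be any event with $\mathbb P(\mathcal B\cap\mathcal G)=e^{-x}>0$, and put $\mathbb Q=\mathbb P(\cdot\mid\mathcal B\cap\mathcal G)$. Define
$$
I_A=\mathrm{KL}(\mathbb Q\|\mathbb P_A),\qquad \mathcal E_A=\mathbb Q\sum_{k\in A}\big(n\|h_k\|^2+|h_k|^2\big),
$$
$$
J_A=I_A+\mathcal E_A+\mathbb Q|D_A|^2+\mathbb Q\,\mathrm{pen}_A,\qquad \chi_A=-\mathbb Q\big(\sigma^{-2}\langle U_A,D_A\rangle\big).
$$
These quantities are finite, by (S.10) and boundedness on $\mathcal G$. Put also
$$
W_A=\sigma^{*-2}\{\langle\varepsilon,D_A\rangle-|D_A|^2/2\}.
$$

Apply Lemma 3 conditionally on $X$, with $v=\sum_{k\in A}f_k^*(X_k)$. Inequality (S.1) with reference law $\mathbb P$ gives $\mathbb QN_A\le x+C$. Therefore
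$$
\mathbb QW_A\le-\frac{\mathbb Q|D_A|^2}{4\sigma^{*2}}+C(\mathbb Q\,\mathrm{pen}_A+x+1),\qquad \mathbb Q|W_A|\le C(J_A+x+1). \tag{S.11}
$$
On $\mathcal G$, we have $|\sigma^{*2}/\sigma^2-1|\le C\epsilon$. Hence (S.10) implies
$$
I_A\le x+C(1+r_A)+\mathbb QW_A+\chi_A+C\epsilon(J_A+x+1). \tag{S.12}
$$

Now apply (S.1) three times, with reference law $\mathbb P_A$.

- Take $\Psi=W_A+\nu\,\mathrm{pen}_A/2$. Since $\mathrm E_\varepsilon e^{W_A}=1$, Lemma 1 gives $\mathbb QW_A+(\nu/2)\,\mathbb Q\,\mathrm{pen}_A\le I_A+C$.
- Take $\Psi=cnV_A-|D_A|^2$ on $\mathcal H\cap\{V_A\le1\}$. Lemma 4(ii) gives $cn\,\mathbb QV_A\le I_A+\mathbb Q|D_A|^2$.
- Take $\Psi=\sum_{k\in A}|h_k|^2-CnV_A$ on $\mathcal H$. Lemma 4(i), with $g_k=h_k^2-\|h_k\|^2$ and $y=1$, gives $\mathbb Q\sum_{k\in A}|h_k|^2\le I_A+Cn\,\mathbb QV_A$.

Write $y_A=x+1+r_A$. The first bound and (S.12) show that $\mathbb Q\,\mathrm{pen}_A\le C(y_A+\chi_A^++\epsilon J_A)$. By (S.11) and (S.12), $I_A+\mathbb Q|D_A|^2$ then has a bound of the same form. The last two bounds extend this to $\mathcal E_A$. Adding, and absorbing the term $C\epsilon J_A$, we obtain
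$$
J_A\le C_3(y_A+\chi_A^+). \tag{S.13}
$$

**Step 5. The interaction with the other components.** Fix $j$, and let $A_t$ be the ball of radius $t$ around $j$. We abbreviate the subscript $A_t$ to $t$. For $t<t^*$, put $S=A_{t+1}\setminus A_t$, so that $U_t=U_{t+1}+D_S$. Let $K\ge1$ be any fixed number. Only $n_0$, and none of the constants below, depends on $K$.

First consider $U_{t+1}$. No edge joins $A_t$ to $A_{t+1}^c$. Under $\mathbb P_{t+1}$, the array $X_{A_t}$ is therefore independent of the collection formed by $X_{A_{t+1}^c}$, $\varepsilon$ and all the parameters. Condition on this collection. Suppose that $f\in\mathcal H$, that $\sigma\ge\sigma^*/2$, and that $U_{t+1}$ satisfies (S.9); these conditions are determined by the collection. Lemma 4(i), applied row by row, gives
$$
\log\mathrm E\exp\big(-K\sigma^{-2}\langle U_{t+1},D_t\rangle\big)\le CK^2e^{CKT}n^{1-\delta}V_t\le nV_t .
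$$
By (S.1),
$$
-\mathbb Q\big(\sigma^{-2}\langle U_{t+1},D_t\rangle\big)\le(I_{t+1}+n\,\mathbb QV_t)/K\le J_{t+1}/K. \tag{S.14}
$$

Next consider $D_S$. Use the coloring of Lemma 4, and let $\Phi$ be the sum of $h_kh_{k'}$ over the ordered pairs of distinct indices in $S$ that have the same color. Then
$$
\mathrm E\Phi(Z)=0,\qquad\mathrm E\Phi(Z)^2\le2V_S^2,\qquad D_S^2\le(\Delta+1)\Big(\sum_{k\in S}h_k^2+\Phi\Big).
$$
On $\mathcal G$, we have $|D_S(X_{(i)})|\le4T$ for each $i$. At the sample points, the last inequality thus remains true with $\Phi$ replaced by $\tilde\Phi=\min(\Phi,16T^2)$. When $V_S\le C\epsilon^2$, (S.2) gives
$$
\log\mathrm Ee^{K\tilde\Phi(Z)}\le K^2e^{16KT^2}V_S^2\le V_S,
$$
because $T^2=o(\log n)$. Apply (S.1) with reference law $\mathbb P_{t+1}$ and $\Psi=K\sum_i\tilde\Phi(X_{(i)})-nV_S$. This yields
$$
\mathbb Q|D_S|^2\le(\Delta+1)(\mathcal E_{t+1}-\mathcal E_t+J_{t+1}/K). \tag{S.15}
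$$

On $\mathcal G$, we also have $\sigma^{-2}|\langle D_S,D_t\rangle|\le|D_t|^2/(2C_3)+C|D_S|^2$. Combining this with (S.13)–(S.15) gives
$$
J_t\le2C_3y_t+C_4(\mathcal E_{t+1}-\mathcal E_t+J_{t+1}/K),\qquad0\le t<t^*. \tag{S.16}
$$

**Step 6. Summing over the balls.** We finish with a discrete hole-filling argument (compare Widman, 1971). Take $K=\max(1,8C_4)$, and choose $\theta\in[1/2,1)$ with $C_4(\theta^{-1}-1)\le1/4$. Put $\Sigma=\sum_{t<t^*}\theta^tJ_t$. Since $0\le\mathcal E_t\le J_t$,
$$
\sum_{t<t^*}\theta^t(\mathcal E_{t+1}-\mathcal E_t)\le(\theta^{-1}-1)\Sigma+\theta^{t^*-1}J_{t^*},\qquad\sum_{t<t^*}\theta^tJ_{t+1}\le2\Sigma+\theta^{t^*-1}J_{t^*}.
$$
Thus (S.16) implies
$$
\Sigma\le2C_3\sum_{t<t^*}\theta^ty_t+\Sigma/2+C\theta^{t^*}J_{t^*}.
$$

On $\mathcal G$, we have $|U_{t^*}|\le\sqrt n$ and $|D_{t^*}|=|U_\emptyset-U_{t^*}|\le2\sqrt n$. Hence (S.13) gives $J_{t^*}\le C(x+n)$. Also $\theta^{t^*}\le1/n$ for large $n$, and $\sum_t\theta^ty_t\le(x+1+\bar r_j)/(1-\theta)$. We conclude that
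$$
\mathbb Q\big(n\|h_j\|^2+\mathrm{pen}_j\big)\le J_0\le C_5(x+1+\bar r_j). \tag{S.17}
$$
Neither $C_5$ nor $n_0$ depends on $j$ or $\mathcal B$.

Take $\mathcal B=\{n\|h_j\|^2+\mathrm{pen}_j>C_5(z+1+\bar r_j)\}$. If $\mathbb P(\mathcal B\cap\mathcal G)>0$, then (S.17) forces $x>z$. This proves (7). A union bound with $z=\log(np)$ gives (8). ∎

### S4 Proof of Theorem 4.3

If $d_j=0$, then $\|f_j\|_\infty\le n^{-2}$, so $\|f_j-f_j^*\|\ge\|f_j^*\|-n^{-2}$. For $j\in\xi^*$, we have $\bar r_j\ge\log(np)$. The signal condition and (8) therefore give the first claim.

Now suppose that the covariates are independent, and use the graph with no edges. Fix $j\notin\xi^*$. In Step 4, take $A=\{j\}$ and $\mathcal B=\{d_j>0\}$; there is nothing to prove if $\mathbb P(\mathcal B\cap\mathcal G)=0$. Here $\bar r_j=0$, so (S.17) gives $J_A\le C(x+1)$. All balls around $j$ equal $A$, so (S.14) gives $\chi_A\le J_A/K$ for any fixed $K$.

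By Lemma 1, $\mathbb P_A(e^{W_A}1_{\mathcal B})\le C(np)^{-1-\nu/2}$. Hence (S.1) yields
$$
\mathbb QW_A\le I_A+C-(1+\nu/2)\log(np).
$$
Substituting this in (S.12), we obtain
$$
(1+\nu/2)\log(np)\le x+C+C(\epsilon+1/K)(x+1).
$$
For a sufficiently large fixed $K$ and all large $n$, this implies $x\ge\log(np)$. Thus $\mathbb P(\mathcal G,\ d_j>0)\le1/(np)$. Sum over $j\notin\xi^*$, add $\mathbb P(\mathcal G^c)$, and combine with the first claim. ∎

## References

[1] Bai, R., Moran, G. E., Antonelli, J. L., Chen, Y. and Boland, M. R. (2022). Spike-and-slab group lassos for grouped regression and sparse generalized additive models. *Journal of the American Statistical Association* **117**, 184–197.

[2] Bhattacharya, A., Pati, D., Pillai, N. S. and Dunson, D. B. (2015). Dirichlet–Laplace priors for optimal shrinkage. *Journal of the American Statistical Association* **110**, 1479–1490.

[3] Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

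[4] de Boor, C. (2001). *A Practical Guide to Splines*, revised edition. Springer.

[5] Gao, C. and Zhou, H. H. (2016). Rate exact Bayesian adaptation with modified block priors. *The Annals of Statistics* **44**, 318–345.

[6] Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *The Annals of Statistics* **28**, 500–531.

[7] Gregory, K., Mammen, E. and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *The Annals of Statistics* **49**, 1514–1536. arXiv:1603.07632.

[8] Guo, Z. and Zhang, C.-H. (2022). Extreme eigenvalues of nonlinear correlation matrices with applications to additive models. *Stochastic Processes and their Applications* **150**, 1037–1058. arXiv:1904.12897.

[9] Horowitz, J., Klemelä, J. and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271–298.

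[10] Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Structures & Algorithms* **24**, 234–248.

[11] Jeong, S. and Ročková, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. *Journal of Machine Learning Research* **24**. arXiv:2008.06620.

[12] Mézard, M., Parisi, G. and Virasoro, M. A. (1987). *Spin Glass Theory and Beyond*. World Scientific.

[13] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5. École Polytechnique.

[14] Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. *Journal of Machine Learning Research* **13**, 389–427.

[15] Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. *The Annals of Statistics* **39**, 731–771.

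[16] Sáenz, M. and Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

[17] Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. *Science China Mathematics* **66**, 409–442.

[18] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics* **10**, 1040–1053.

[19] Suzuki, T. (2012). PAC-Bayesian bound for Gaussian process regression and multiple kernel additive model. *Proceedings of the 25th Annual Conference on Learning Theory*, PMLR **23**, 8.1–8.20.

[20] Wei, R., Reich, B. J., Hoppin, J. A. and Ghosal, S. (2020). Sparse Bayesian additive nonparametric regression with application to health effects of pesticides mixtures. *Statistica Sinica* **30**, 55–79. doi:10.5705/ss.202017.0315.

[21] Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Mathematica* **5**, 299–308.

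[22] Xu, Z., Schmidt, D. F., Makalic, E., Qian, G. and Hopper, J. L. (2017). Bayesian sparse global-local shrinkage regression for selection of grouped variables. arXiv:1709.04333.

[23] Yang, D. (2019). Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. *Electronic Journal of Statistics* **13**, 3082–3094.

[24] Yang, Y. and Tokdar, S. T. (2015). Minimax-optimal nonparametric regression in high dimensions. *The Annals of Statistics* **43**, 652–674.
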